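# Boundedly Rational Fictitious Play with Many Players: Sharp Bounds on Rationality

Claude

*Autonomous unpublished manuscript*

We study fictitious play in finite $n$-person games when choice probabilities are proportional to a power, or to an exponential, of expected utility. Chen, Friedman, and Thisse proved convergence in probability when the reply function is a contraction. Over all games with payoffs in a fixed interval, this confines the rationality parameter to order $1/n$. We show that the threshold below which play converges almost surely in all such games is asymptotic, as $n\to\infty$, to $\sqrt2/(c\sqrt n)$. The constant $c$ is explicit and depends on the interval and the choice rule. Uniqueness of equilibrium is lost earlier, at $1/(c\sqrt n)$. For each fixed $n$ we give a condition on the players' sensitivities that ensures convergence and is best possible apart from a boundary case. Under the power rule, play converges almost surely in every game with positive payoffs if and only if the rationality parameters satisfy $\sum_i\mu_i/(1+\mu_i)\le1$. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

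## 1. INTRODUCTION

Whether players can learn an equilibrium by responding to the record of past play is a question that goes back to Brown (1951). Shapley (1964) showed that exact optimizers may cycle forever. Players who choose at random, favoring better alternatives as in Luce (1959) or McKelvey and Palfrey (1995), can do better. Chen, Friedman, and Thisse (1997, henceforth CFT) proved that fictitious play among such players converges in probability when their reply function is a contraction, and that it is a contraction when the rationality parameters $\mu_i$ are small enough. We ask how large these parameters may be if convergence is to hold in every game.

Later work has taken two directions. Benaïm and Hirsch (1999) and Hofbauer and Sandholm (2002) used stochastic approximation to obtain almost sure convergence in games with special structure, such as zero-sum and potential games. For games without such structure, attention has centered on the exponential rule and on conditions that make equilibrium unique. Building on Melo (2022), Hussain, Belardinelli, and Piliouras (2023) obtain uniqueness, and convergence of a related learning process, when $\mu_i\delta(n-1)<1$. Here $\delta$ is the largest effect of one opponent's choice on a payoff. Wang (2026) finds the sharp constant in a Euclidean contraction condition when utilities are affine in beliefs. Over all games with payoffs in a fixed interval, both the condition of CFT and that of Hussain et al. require rationality of order $1/n$.

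Our main result, Theorem 3, is that the true order is $1/\sqrt n$, and that uniqueness is not what limits convergence. Fix a payoff interval and a choice rule, and allow any numbers of strategies. As $n\to\infty$, the threshold for uniqueness in all games is asymptotic to $1/(c\sqrt n)$. The threshold for almost sure convergence in all games is asymptotic to $\sqrt2/(c\sqrt n)$. For the exponential rule with payoffs in $[0,1]$ these are $\sqrt{2\pi/n}$ and $2\sqrt{\pi/n}$.

There are also two results for each fixed $n$. We attach to each player a sensitivity $\kappa_i$ and prove almost sure convergence when $\sum_i\kappa_i^2/(2+\kappa_i^2)<1$. No region of sensitivities extending past this boundary has the same property (Theorems 1 and 2). For the power rule used by CFT, we determine exactly the parameters that work in all games with positive payoffs (Theorem 4).

The method is to show that the mean dynamic shrinks areas even where it stretches lengths. The idea that this forces a differential equation to converge is due to Smith (1986) and Li and Muldowney (1995). Ghosh (2026), the closest work in method, applies it to best response dynamics with scalar actions and obtains sharp bounds on slopes. We measure area by Fisher information. Information adds across independent players, which is the source of the square root of $n$.

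Section 2 sets out the model, and Section 3 introduces the sensitivities. Section 4 treats the adjustment process and contains the four theorems. Section 5 concludes.

## 2. THE ONE PERIOD GAME

There are $n\ge2$ players. Player $i$ has $m_i\ge2$ pure strategies and a payoff function $u^i$. Let $S$ be the set of mixed strategy profiles. Interiors and derivatives are taken relative to the affine hull of $S$. Let $U^i_k(x)$ be the expected payoff of strategy $k$ to player $i$ when the others choose independently according to $x\in S$. The reply of player $i$ is

$$
\beta^i_k(x)=\frac{\exp\{\mu_i h(U^i_k(x))\}}{\sum_l\exp\{\mu_i h(U^i_l(x))\}}, \tag{1}
$$

where $\mu_i>0$ is her rationality parameter. Throughout, $h$ is real analytic with $h'>0$ on an open interval containing all payoffs.

The *power rule* of CFT is $h(U)=\log U$, with positive payoffs. The *exponential rule* of McKelvey and Palfrey is $h(U)=U$. A boundedly rational Nash equilibrium, or simply an *equilibrium*, is a fixed point of $\beta=(\beta^1,\dots,\beta^n)$. One exists by Brouwer's theorem.

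## 3. THE SENSITIVITY OF REPLIES

We first indicate why contraction is too strong a requirement. Give each player two strategies and a common parameter $\mu$. Let strategy 1 pay $\bar u$ when all the others choose it, and let every other payoff be $\underline u<\bar u$. At the profile where everyone chooses 1, the derivative of $\beta$ has the eigenvalue

$$
(n-1)\,\beta^i_1\beta^i_2\,\mu\,h'(\bar u)(\bar u-\underline u).
$$

For large $n$ this exceeds one once $\mu$ is a sufficiently large multiple of $1/n$. Then $\beta$ is not a contraction on $S$ in any norm.

Every opponent is pivotal here, but only on an event that random choice makes very unlikely. The following measure weights influence by probability.

**DEFINITION 1.** The *sensitivity* of player $i$ is the number $\kappa_i\ge0$ given by

$$
\kappa_i^2=\max_{x\in S}\ \sum_k\beta^i_k(x)\sum_{j\ne i}\operatorname{Var}_{l\sim x^j}\left(\frac{\partial\log\beta^i_k(x)}{\partial x^j_l}\right).
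$$

Sensitivity can be bounded without reference to the number of players or strategies. For an interval $I=[\underline u,\bar u]$ put

$$
\Delta(I)=\max_{U\in I}\,h'(U)\sqrt{(\bar u-U)(U-\underline u)} .
$$

This equals $(\bar u-\underline u)/2$ for the exponential rule and $(\bar u-\underline u)/(2\sqrt{\bar u\underline u})$ for the power rule.

**LEMMA 1.** *If the payoffs of player $i$ lie in $I$, then $\kappa_i\le\mu_i\Delta(I)$.*

*Proof.* Fix $x$. On arrays $f=(f^j_l)$ use the Hilbert seminorm $\|f\|^2=\sum_{j\ne i}\operatorname{Var}_{l\sim x^j}f^j_l$. The gradient of $\log\beta^i_k$ is $f_k-\sum_{k'}\beta^i_{k'}f_{k'}$, where $f_k$ has entries

$$
\mu_ih'(U^i_k)\,E_x[u^i(k,a^{-i})\mid a^j=l].
$$

Centering does not increase the $\beta^i$-average of $\|f_k\|^2$, so it suffices to bound each $\|f_k\|$. Write $u=u^i(k,a^{-i})$. Centered functions of different players' choices are orthogonal, so Bessel's inequality gives

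$$
\sum_{j\ne i}\operatorname{Var}E_x[u\mid a^j]\le\operatorname{Var}u\le(\bar u-U^i_k)(U^i_k-\underline u).
$$

Hence $\|f_k\|\le\mu_i\Delta(I)$. ∎

## 4. THE ADJUSTMENT PROCESS

Let $P_t\in S$ be the profile of empirical distributions after $t$ periods. First period choices are arbitrary. Thereafter the players choose independently according to $\beta(P_t)$. With $F(x)=\beta(x)-x$,

$$
P_{t+1}=P_t+\frac{F(P_t)+\varepsilon_t}{t+1}, \tag{2}
$$

where the $\varepsilon_t$ are bounded martingale differences. We say that *fictitious play converges* if $P_t$ has a limit. The choice probabilities then converge as well.

The strong law for martingales gives

$$
P_{t+1}-\frac1t\sum_{\tau=1}^t\beta(P_\tau)\to0\quad\text{almost surely}. \tag{3}
$$

Thus, almost surely, a limit of $P_t$ is an equilibrium.

Let $\psi_t$ be the flow of $\dot x=F(x)$. Call a set $K$ *absorbing* if it is a compact convex subset of the interior of $S$ whose own interior contains $\beta(S)$. Such sets exist because $\beta$ is strictly positive. An absorbing set contains all equilibria and is forward invariant under $\psi_t$. By (3), it almost surely contains $P_t$ for all large $t$.

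Our counterexamples use two published results.

* **Unstable equilibria** (Pemantle, 1990, Theorem 1). If $D\beta$ has an eigenvalue with real part greater than one at an equilibrium, then $P_t$ converges to that equilibrium with probability zero. The hypotheses hold because $F$ is smooth and the noise is bounded, with conditional covariance uniformly positive definite on the tangent space of $S$.
* **Traps** (Benaïm, 1999, Theorem 7.3). Suppose a compact set $Q\subset S$ has nonempty interior and $\psi_t(Q)\subset\operatorname{int}Q$ for $t>0$. Then, with positive probability, all limit points of $P_t$ lie in $Q$. The required attainability holds because every finite continuation of play has positive probability.

### 4.1. Contraction of Areas

Say that the flow *contracts $d$-volumes* on $K$ if there are $C,\eta>0$ such that, for all $x\in K$ and $t\ge0$, the product of the $d$ largest singular values of $D\psi_t(x)$ is at most $Ce^{-\eta t}$. We need only $d=1$ (lengths) and $d=2$ (areas). If $\beta$ is a contraction in some norm, the flow contracts lengths and therefore areas.

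The next lemma is a version for the process (2) of the convergence principle of Smith (1986) and Li and Muldowney (1995). It is a tool here, and we prove it for completeness.

**LEMMA 2.** *Let $K$ be absorbing. If the flow contracts lengths on $K$, equilibrium is unique. If it contracts areas on $K$, there are finitely many equilibria and fictitious play converges almost surely to one of them.*

*Proof.* If lengths contract, the images of a segment joining two equilibria have lengths tending to zero, so the two coincide. Now suppose that areas contract.

*Step 1: equilibria are finite in number.* At an equilibrium $D\psi_t=e^{tDF}$, so the kernel of $DF$ has dimension at most one. If it has dimension zero, the equilibrium is isolated. Otherwise, by the implicit function theorem, nearby equilibria are the zeros of one analytic function on an analytic arc. Either the equilibrium is isolated or the whole arc consists of equilibria.

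The nonisolated equilibria therefore form a compact one-dimensional manifold without boundary. If it is nonempty, it contains a smooth simple closed curve $\Gamma$. Choose a smooth 1-form $\vartheta$ with $\int_\Gamma\vartheta\ne0$, and a cone $\Sigma\subset K$ bounded by $\Gamma$. Since the flow fixes $\Gamma$, Stokes' theorem gives

$$
\int_\Gamma\vartheta=\int_\Sigma\psi_t^*\,\mathrm d\vartheta\to0,
$$

a contradiction. So all equilibria are isolated, and by compactness there are finitely many.

*Step 2: $F(P_t)\to0$.* Let $\omega$ be the 1-form $\langle F,\cdot\rangle$ and put $\Omega_T=\int_0^T\psi_t^*\mathrm d\omega\,dt$. The integrand is $O(e^{-\eta t})$ on $K$. Its Lipschitz constant is $O(e^{Lt})$ for some $L$, because the first two derivatives of $\psi_t$ grow at most exponentially. Its Hölder seminorm of order $\alpha$ is thus $O(e^{(\alpha L-(1-\alpha)\eta)t})$. Hence $\Omega_T$ converges uniformly to a 2-form $\Omega$ that is $\alpha$-Hölder for small $\alpha>0$.

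Since $\Omega_T$ is closed, Cartan's formula gives

$$
\mathrm d(\omega+\iota_F\Omega_T)=\psi_T^*\,\mathrm d\omega\to0
$$

uniformly on $K$. So $\omega+\iota_F\Omega$ integrates to zero around every triangle in $K$. It therefore equals $\mathrm dV$ for a function $V$ of class $C^{1,\alpha}$ on $K$. As $\Omega(F,F)=0$, we have $\mathrm dV(F)=|F|^2$. For all large $t$, by (2),

$$
V(P_{t+1})-V(P_t)=\frac{|F(P_t)|^2+\mathrm dV_{P_t}(\varepsilon_t)}{t+1}+O(t^{-1-\alpha}).
$$

The martingale $\sum_t\mathbf 1\{P_t\in K\}\,\mathrm dV_{P_t}(\varepsilon_t)/(t+1)$ converges almost surely, and $V$ is bounded. Hence $\sum_t|F(P_t)|^2/(t+1)<\infty$. Since $F(P_t)$ changes by $O(1/t)$ per period, it tends to zero.

Thus $P_t$ approaches a finite set with steps tending to zero, and so converges to one of its points. ∎

### 4.2. Global Stability

To measure volumes, take an orbit $x(t)$ in an absorbing set and $d$ linearly independent solutions of $\dot w=DF(x(t))w$. Let the column vector $w^i_k\in\mathbb R^d$ collect their $(i,k)$ coordinates. Define

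$$
s^i_k=\frac{w^i_k}{x^i_k},\qquad z^i_k=\sum_{j\ne i}\sum_l\frac{\partial\log\beta^i_k}{\partial x^j_l}\,w^j_l ,
$$

so that $\dot w^i_k=\beta^i_kz^i_k-w^i_k$ and $\sum_kx^i_ks^i_k=0$. Define also the $d\times d$ matrices

$$
M_i=\sum_kx^i_k\,s^i_k(s^i_k)^\top,\qquad C_i=\sum_k\beta^i_k\,z^i_k(z^i_k)^\top,
$$

and put $M=\sum_iM_i$ and $M_{-i}=M-M_i$.

The matrix $M_i$ is the Fisher information of the belief about player $i$, and $C_i$ is that of her reply. We write $\preceq$ for the positive semidefinite order. Because $x^i_k\le1$, the squared Euclidean volume spanned by the $d$ solutions is at most $\det M$. It therefore suffices to show that $\det M$ decays exponentially, uniformly over orbits and orthonormal initial vectors.

The next lemma expresses two classical facts: the convexity of information and the Cramér–Rao inequality.

**LEMMA 3.** (i) $\dot M_i\preceq C_i-M_i$. (ii) *For every positive semidefinite $A$,*

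$$
\operatorname{tr}(AC_i)\le\kappa_i^2\,\lambda_{\max}(A^{1/2}M_{-i}A^{1/2}).
$$

*Proof.* Dropping indices and using $\dot x=\beta-x$,

$$
\frac{d}{dt}\frac{ww^\top}{x}=\beta zz^\top-xss^\top-\beta(z-s)(z-s)^\top .
$$

Summing over $k$ gives (i).

For (ii), let $v_k$ be the sum of variances that multiplies $\beta^i_k$ in Definition 1. For $\xi\in\mathbb R^d$,

$$
\xi\cdot z^i_k=\sum_{j\ne i}\operatorname{Cov}_{l\sim x^j}\left(\frac{\partial\log\beta^i_k}{\partial x^j_l},\ \xi\cdot s^j_l\right).
$$

By the Cauchy–Schwarz inequality, $(\xi\cdot z^i_k)^2\le v_k\,\xi^\top M_{-i}\xi$. Take $\xi=A^{1/2}e$ and maximize over unit vectors $e$ to get

$$
(z^i_k)^\top Az^i_k\le v_k\,\lambda_{\max}(A^{1/2}M_{-i}A^{1/2}).
$$

Now average with weights $\beta^i_k$. ∎

The matrices $M_i$ need not commute. We combine them by minimizing over changes of basis, a device modeled on Lewis (1978).

**LEMMA 4.** *Let $d\in\{1,2\}$. If $\sum_i\kappa_i^2/(d+\kappa_i^2)<1$, the flow contracts $d$-volumes on every absorbing set.*

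*Proof.* Choose $\rho\in(0,d)$ with $\sum_i\kappa_i^2/(\rho+\kappa_i^2)<1$. Then choose $r_i>\kappa_i^2/(\rho+\kappa_i^2)$ with $\sum_ir_i=1$. Thus $0<r_i<1$ and

$$
\kappa_i^2(1-r_i)\le\rho\,r_i. \tag{4}
$$

Put $q_i=1/(1-r_i)$, and let $\pi_i$ be proportional to $r_i(1-r_i)$ with $\sum_i\pi_i=1$. Define

$$
G=\min_{T\text{ invertible}}\left\{\sum_i\frac{\pi_i}{q_i}\operatorname{tr}Y_i^{q_i}-2\log|\det T|\right\},\qquad Y_i=\frac{TM_iT^\top}{r_i}.
$$

For positive semidefinite $Y$ and $q\ge1$,

$$
Y^q\succeq \mathrm{Id}+q(Y-\mathrm{Id}). \tag{5}
$$

So the expression in braces is at least

$$
\log\det M-d+\Big(\min_i\frac{\pi_i}{r_i}\Big)\operatorname{tr}(TMT^\top)-\log\det(TMT^\top).
$$

This bound is coercive in $T$. Hence the minimum is attained, $G$ is continuous in time, and $G\ge\log\det M-C$ for a constant $C$.

Fix a time and a minimizer $T$. Lemma 3 holds for every choice of the $d$ solutions, so after changing basis by $T$ we may compute as if $T=\mathrm{Id}$. Varying $T$ in symmetric directions gives

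$$
\sum_i\pi_iY_i^{q_i}=\mathrm{Id}. \tag{6}
$$

Hold $T$ fixed as time increases. By Lemma 3(i) and (6), the upper right derivative of $G$ satisfies

$$
D^+G\le\sum_i\pi_i\operatorname{tr}(Y_i^{q_i-1}\dot Y_i)\le\sum_i\frac{\pi_i}{r_i}\operatorname{tr}(Y_i^{q_i-1}C_i)-d. \tag{7}
$$

From (5) and (6),

$$
\sum_{j\ne i}\pi_jq_j(Y_j-\mathrm{Id})\preceq\sum_{j\ne i}\pi_j(Y_j^{q_j}-\mathrm{Id})=\pi_i(\mathrm{Id}-Y_i^{q_i}).
$$

Substituting the values of $\pi_j$ and $q_j$ turns this into

$$
M_{-i}\preceq(1-r_i)\big[\mathrm{Id}-r_i(Y_i^{q_i}-\mathrm{Id})\big].
$$

The right side commutes with $A=Y_i^{q_i-1}$, and $A=(Y_i^{q_i})^{r_i}$. Therefore

$$
\lambda_{\max}(A^{1/2}M_{-i}A^{1/2})\le(1-r_i)\max_{y\ge0}\,y^{r_i}\big[1-r_i(y-1)\big]\le1-r_i ,
$$

where the last step uses $y^{r_i}\le1+r_i(y-1)$.

Lemma 3(ii), (4), and (7) now give $D^+G\le\rho-d<0$. For orthonormal initial vectors, $G(0)$ is bounded above uniformly on the absorbing set. Hence $\det M\le Ce^{-(d-\rho)t}$. ∎

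**THEOREM 1.** *Consider any finite game with replies* (1). *If*

$$
\sum_{i=1}^n\frac{\kappa_i^2}{2+\kappa_i^2}<1, \tag{8}
$$

*there are finitely many equilibria, and fictitious play converges almost surely to one of them. In particular, this holds if all payoffs lie in an interval $I$ and*

$$
\max_i\mu_i\,\Delta(I)<\sqrt{\frac{2}{n-1}} . \tag{9}
$$

*Proof.* Combine Lemmas 2 and 4 with $d=2$. By Lemma 1, (9) implies (8). ∎

Under the exponential rule, each variance in the proof of Lemma 1 is also at most $\delta^2/4$, where $\delta$ is the largest effect of one opponent's choice on a payoff. So (8) also holds when $\max_i\mu_i\delta(n-1)<2\sqrt2$, a range that contains the one of Hussain et al. (2023).

We show next that the region (8) cannot be enlarged, except possibly by part of its boundary. Let $R_\theta$ denote rotation of the plane through the angle $\theta$.

**THEOREM 2.** *Fix $h$, $n\ge2$, and positive numbers $\bar\kappa_i$ with $\sum_i\bar\kappa_i^2/(2+\bar\kappa_i^2)>1$. There are rationality parameters and a game with four strategies per player such that $\kappa_i<\bar\kappa_i$ for all $i$ and fictitious play converges with probability zero.*

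*Proof.* Begin with the exponential rule and $\mu_i=1$. Choose $0<r_i<\bar\kappa_i^2/(2+\bar\kappa_i^2)$ summing to one. Set $L_{ii}=0$ and $L_{ij}=\sqrt{r_ir_j}/(1-r_i)$ for $j\ne i$. Then

$$
\sum_jL_{ij}^2=\frac{r_i}{1-r_i}<\frac{\bar\kappa_i^2}{2}.
$$

The nonnegative matrix $L$ fixes the positive vector $(\sqrt{r_i})$ and is self-adjoint for the inner product with weights $1-r_i$. Its norm for this inner product is therefore one. We use the same weights to define $\|\cdot\|$ on $(\mathbb R^2)^n$.

Let the strategies of each player be the points of $\{-1,1\}^2$. For small $\theta>0$ put $\gamma=1+\theta^2$ and

$$
u^i(a)=\gamma\sum_{j\ne i}L_{ij}\,a^i\cdot R_\theta a^j .
$$

Let $y^j$ be the mean of $x^j$ and let $\xi^i=\gamma R_\theta\sum_jL_{ij}y^j$. Under $\beta^i(x)$ the two coordinates of $a^i$ are independent, with means $\tanh\xi^i$ taken coordinatewise. Their covariance matrix $\Sigma$ thus satisfies $\Sigma\preceq\mathrm{Id}$. If $\Sigma_j$ is the covariance matrix of $x^j$, the expression in Definition 1 is

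$$
\gamma^2\sum_jL_{ij}^2\operatorname{tr}(\Sigma R_\theta\Sigma_jR_\theta^\top)\le2\gamma^2\sum_jL_{ij}^2 .
$$

Hence $\kappa_i<\bar\kappa_i$ for small $\theta$.

Suppose there is an equilibrium with $y\ne0$. Then $y=\tanh\xi$ and $0<\|\xi\|\le\gamma\|y\|$. Since $\xi$ is bounded, there are constants $c_1,c_2>0$, independent of $\theta\le1$, with

$$
\|y\|^2\le\|\xi\|^2-c_1\|\xi\|^4,\qquad\|y-\xi\|\le c_2\|\xi\|^3 .
$$

The first inequality gives $\|\xi\|^2\le(1-\gamma^{-2})/c_1=O(\theta^2)$. The second then gives $\|y-\xi\|=O(\theta^2)\|y\|$. But $L$ is self-adjoint, so $\xi$ is orthogonal to $R_{\theta+\pi/2}\,y$. This implies $\|y-\xi\|\ge\sin\theta\,\|y\|$, a contradiction for small $\theta$. Thus uniform choice is the only equilibrium.

At this equilibrium the eigenvalues of $D\beta$ are $0$ and $\gamma\nu e^{\pm\mathrm i\theta}$, where $\nu$ ranges over the eigenvalues of $L$, which are real. None equals one, and one has real part $\gamma\cos\theta>1$ for small $\theta$. By Pemantle's theorem and (3), fictitious play converges with probability zero.

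For general $h$, pick $u_0$ in its domain and use payoffs $u_0+\epsilon u^i/h'(u_0)$ with $\mu_i=1/\epsilon$. As $\epsilon\to0$, the reply function converges in $C^1(S)$ to the one above. The inequalities $\kappa_i<\bar\kappa_i$ persist for small $\epsilon$. Because the equilibrium above is unique and $D\beta-\mathrm{Id}$ is invertible there, uniqueness and instability persist as well. ∎

### 4.3. Games with Many Players

Fix $h$ and an interval $I=[\underline u,\bar u]$ of length $D>0$. Let $\mu^{\rm conv}_n$ be the supremum of the numbers $\bar\mu$ such that fictitious play converges almost surely in every $n$-person game with payoffs in $I$ whenever all $\mu_i\le\bar\mu$. Define $\mu^{\rm uniq}_n$ in the same way for uniqueness of equilibrium. The numbers of strategies are unrestricted.

Condition (9) shows that $\mu^{\rm conv}_n$ is at least of order $1/\sqrt n$. It does not give the best constant, because a bounded payoff cannot be perfectly correlated with a normal variable. With $\Phi$ the standard normal distribution function, the relevant quantity is

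$$
c=\max_{\tau\in\mathbb R}\ D\,\Phi'(\tau)\,h'\big(\underline u+D\,\Phi(-\tau)\big). \tag{10}
$$

For the exponential rule $c=D/\sqrt{2\pi}$. For the power rule $c$ depends only on the ratio $\bar u/\underline u$.

**LEMMA 5.** *Let $d\in\{1,2\}$ and $0<b<\sqrt d/c$. There is an $n_0$, depending only on $b$, $h$, and $I$, with the following property. In every game with $n\ge n_0$ players, payoffs in $I$, and all $\mu_i\le b/\sqrt n$, the flow contracts $d$-volumes on an absorbing set.*

*Proof.* Let

$$
K=\{x\in S:\ |\log(m_ix^i_k)|\le1/8\text{ for all }i,k\}.
$$

Since $|\log(m_i\beta^i_k)|\le\mu_i(h(\bar u)-h(\underline u))$, the set $K$ is absorbing for large $n$. On $K$ we then have $\beta^i_k/x^i_k\ge e^{-1/4}>3/4$.

Use the notation of Section 4.2, with orthonormal initial vectors, and put $\epsilon=b\Delta(I)/\sqrt n$. Let the matrix $B(t)$ solve

$$
\dot B=\sum_iC_i-B,
$$

and write $|v|_B=(v^\top B^{-1}v)^{1/2}$. Take $B(0)$ to be a multiple of the identity so large that $B\succeq M$ and $|s^i_k|_B<7\epsilon$ initially. The multiple can be chosen to depend only on the game. By Lemma 3(i), $B\succeq M$ at all times.

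We have $z^i_k=g^i_k-\sum_l\beta^i_lg^i_l$, where for $\xi\in\mathbb R^d$

$$
\xi\cdot g^i_k=\mu_ih'(U^i_k)\,E_x[uX],\qquad u=u^i(k,a^{-i}),\quad X=\sum_{j\ne i}\xi\cdot s^j_{a^j}. \tag{11}
$$

If $\xi^\top B\xi=1$, then $X$ is a sum of independent centered terms with variance $\sigma^2=\xi^\top M_{-i}\xi\le1$. The Cauchy–Schwarz inequality and the variance bound in Lemma 1 give $|g^i_k|_B\le\epsilon$. Hence $|z^i_k|_B\le2\epsilon$.

*Step 1: each term of $X$ stays small.* Dropping indices, $\dot s=(\beta/x)(z-s)$. Also $\frac{d}{dt}B^{-1}\preceq B^{-1}$, because $\dot B\succeq-B$. Whenever $|s|_B=7\epsilon$, therefore,

$$
\frac{d}{dt}|s|_B^2\le2\frac{\beta}{x}\,|s|_B\big(|z|_B-|s|_B\big)+|s|_B^2\le\Big(49-70\frac\beta x\Big)\epsilon^2<0 .
$$

So $|s^i_k|_B\le7\epsilon$ at all times, and each term of $X$ is bounded by $7\epsilon$.

*Step 2: normal approximation.* We use the mean central limit theorem in the form given by Goldstein (2010). A sum of independent centered variables $X_j$ with total variance $\sigma^2>0$ can be coupled with a standard normal $Z$ so that

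$$
E\Big|\sum_jX_j-\sigma Z\Big|\le\sigma^{-2}\sum_jE|X_j|^3 .
$$

Here this gives $E|X-\sigma Z|\le7\epsilon$, the case $\sigma=0$ being trivial. Realize the coupling jointly with $a^{-i}$.

Among variables $u$ with values in $I$ and mean $U=\underline u+D\Phi(-\tau)$, the quantity $E[uZ]$ is largest for $u=\underline u+D\mathbf 1\{Z>\tau\}$, where it equals $D\Phi'(\tau)$. (If $U$ is an endpoint of $I$, then $E[uZ]=0$.) Hence $h'(U)E[uZ]\le c$. From (11) and $\sigma\le1$,

$$
|g^i_k|_B\le\frac b{\sqrt n}\,(c+C\epsilon),
$$

where $C$ depends only on $h$ and $I$.

*Step 3: decay of volume.* Centering gives $\operatorname{tr}(B^{-1}C_i)\le\sum_k\beta^i_k|g^i_k|_B^2$. Thus

$$
\frac d{dt}\log\det B=\sum_i\operatorname{tr}(B^{-1}C_i)-d\le b^2(c+C\epsilon)^2-d .
$$

The right side is negative for large $n$. Since $\det M\le\det B$, the lemma follows. ∎

**THEOREM 3.** *For every fixed $h$ and every fixed payoff interval $I$ of positive length, with $c$ given by* (10),

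$$
\lim_{n\to\infty}\sqrt n\,\mu^{\rm uniq}_n=\frac1c,\qquad\lim_{n\to\infty}\sqrt n\,\mu^{\rm conv}_n=\frac{\sqrt2}{c}.
$$

*Both limits are unchanged if attention is restricted to games with two strategies per player.*

*Proof.* Lemmas 2 and 5 give the lower bounds. For the upper bounds, let $\mu_i=b/\sqrt n$ and let $\tau$ attain the maximum in (10). Give each player the strategies $\pm1$, and set

$$
u^i(a)=\underline u+D\,\mathbf 1\{a^iX_i>\tau\},\qquad X_i=\sum_{j\ne i}\ell_{ij}a^j .
$$

The coefficients will satisfy $\ell_{ij}=O(n^{-1/2})$ and $\sum_{j\ne i}\ell_{ij}^2=1+O(1/n)$.

Describe beliefs by the means $y^j$, and put $b_0=b(h(\bar u)-h(\underline u))$. The mean of the reply of player $i$ is

$$
\hat y^i=\tanh\Big(\frac{\mu_i}{2}\big[h(U^i_{+1})-h(U^i_{-1})\big]\Big),
$$

so $|\hat y^i|\le b_0/(2\sqrt n)$ for all beliefs. On the box where all $|y^j|\le b_0/\sqrt n$, the variance of $X_i$ is $1+O(1/n)$. The Berry–Esseen theorem gives, uniformly on this box,

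$$
\hat y^i=\frac b{\sqrt n}\Big[H(EX_i)+O(n^{-1/2})\Big], \tag{12}
$$

where

$$
H(v)=\tfrac12\Big[h\big(\underline u+D\Phi(v-\tau)\big)-h\big(\underline u+D\Phi(-v-\tau)\big)\Big].
$$

The function $H$ is smooth and odd, and $H'(0)=c$.

*Multiplicity when $bc>1$.* Take $\ell_{ij}=n^{-1/2}$. Symmetric beliefs $y^j=v/\sqrt n$ have symmetric replies, and $v=0$ is an equilibrium. Fix $v_0\in(0,b_0)$ with $bH(v_0)>v_0$. For large $n$, (12) shows that the reply exceeds the belief at $v=v_0$. It falls short of the belief at $v=b_0$. There is therefore a second equilibrium in between.

*Nonconvergence when $bc>\sqrt2$.* Let $e_j=(\cos(2\pi j/n),\sin(2\pi j/n))$, so that $\sum_je_je_j^\top=(n/2)\mathrm{Id}$ for $n\ge3$. For an angle $\theta\in(0,\pi/2)$ put

$$
\ell_{ij}=\sqrt{2/n}\;e_i\cdot R_\theta e_j,\qquad\zeta=\sqrt{2/n}\,\sum_jy^je_j .
$$

On the box, $\zeta$ is bounded uniformly in $n$ and $EX_i=e_i\cdot R_\theta\zeta+O(1/n)$. Sum (12) over the players and replace the Riemann sum by an integral. Along the flow,

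$$
\dot\zeta=-\zeta+\lambda(|\zeta|)R_\theta\zeta+O(n^{-1/2}), \tag{13}
$$

where

$$
\lambda(v)=\frac{\sqrt2\,b}{2\pi v}\int_0^{2\pi}H(v\cos\alpha)\cos\alpha\,d\alpha .
$$

As $v\to0$, $\lambda(v)\to bc/\sqrt2>1$. So we can fix $\theta$ and $v_1\in(0,b_0/3)$, independent of $n$, with $\lambda(v_1)\cos\theta>1$.

Let $Q$ be the part of the box on which $|\zeta|\ge v_1$. It has nonempty interior, since $y^j=b_0\cos(2\pi j/n)/(2\sqrt n)$ gives $|\zeta|=b_0/\sqrt8$. The vector field points strictly inward on the faces of the box. By (13), for large $n$, it also strictly increases $|\zeta|$ where $|\zeta|=v_1$. Thus $Q$ is a trap.

On $Q$, the distance from $\zeta$ to the line spanned by $R_\theta\zeta$ is at least $v_1\sin\theta$. By (13), $Q$ contains no equilibrium when $n$ is large. With positive probability all limit points of $P_t$ lie in $Q$, and by (3) fictitious play then fails to converge. ∎

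Thus if $1<bc<\sqrt2$, $\mu_i=b/\sqrt n$, and $n$ is large, some games have several equilibria, yet play converges in every game. No condition that implies uniqueness can cover this range.

As an illustration, take the power rule with payoffs in $[1,3]$, for which $c\approx0.436$. Condition (9) guarantees convergence for $\mu_i<\sqrt{6/(n-1)}$ at every $n$. For large $n$, uniqueness first fails near $2.29/\sqrt n$ and convergence near $3.24/\sqrt n$.

### 4.4. Games with Unrestricted Payoffs

The range of rationality obtained by CFT depends on the game. Under the exponential rule this is unavoidable, since scaling payoffs is the same as scaling $\mu$. The power rule is invariant to scale, and for it a range common to all games exists.

We use Hilbert's metric on positive vectors,

$$
\rho_H(p,q)=\max_{k,l}\log\frac{p_kq_l}{p_lq_k}.
$$

By Birkhoff (1957), a matrix with strictly positive entries contracts $\rho_H$ by a factor less than one. The uniqueness argument below is the standard one for multihomogeneous maps (see Gautier, Tudisco, and Hein, 2019). The counterexample is a cyclic game in the spirit of Shapley (1964). Its analysis borrows the period-two argument of Goles and Olivos (1980).

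**THEOREM 4.** *Consider the power rule with $n\ge2$ and parameters $\mu_i>0$. If*

$$
\sum_{i=1}^n\frac{\mu_i}{1+\mu_i}\le1, \tag{14}
$$

*every game with positive payoffs has a unique equilibrium, and fictitious play converges to it almost surely. If* (14) *fails, there is a game with positive payoffs in which fictitious play converges with probability zero.*

*Proof.* Suppose (14) holds. Choose $r_i\ge\mu_i/(1+\mu_i)$ summing to one, so that $\mu_i(1-r_i)\le r_i$. Let $x^*$ be an equilibrium and put

$$
V(x)=\max_i\frac{\rho_H(x^i,x^{*i})}{r_i}.
$$

The Hilbert distance between two product distributions is the sum of the distances between their factors. Raising coordinates to the power $\mu_i$ multiplies distance by $\mu_i$. Apply Birkhoff's theorem to the payoff matrices, and let $\lambda<1$ be the largest of the contraction factors. Then

$$
\rho_H(\beta^i(x),x^{*i})\le\lambda\mu_i\sum_{j\ne i}\rho_H(x^j,x^{*j})\le\lambda r_iV(x).
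$$

So $V(\beta(x))\le\lambda V(x)$, and $x^*$ is the only equilibrium.

The sublevel sets of $V$ are closed and convex. Let $v=\limsup V(P_t)$, which is almost surely finite. For any $\epsilon>0$, the points $\beta(P_t)$ eventually lie in $\{V\le\lambda(v+\epsilon)\}$. By (3), so do all limit points of $P_t$. Hence $v\le\lambda v$, and $v=0$.

Now suppose (14) fails. There is a $\rho>1$ for which the numbers $r_i=\mu_i/(\rho+\mu_i)$ sum to one, and then $\mu_i\sum_{j\ne i}r_j=\rho r_i$. Choose an odd $m\ge3$ and $\epsilon>0$ with $\rho\cos(2\pi/m)>1+m\epsilon$. Let the strategies be the integers modulo $m$, with payoffs

$$
u^i(k,a^{-i})=\prod_{j\ne i}\big(\epsilon+\mathbf 1\{a^j=k-1\}\big).
$$

Then $U^i_k(x)=\prod_{j\ne i}(\epsilon+x^j_{k-1})$, and uniform choice is an equilibrium. At this equilibrium

$$
(D\beta\,w)^i_k=\frac{\mu_i}{1+m\epsilon}\sum_{j\ne i}w^j_{k-1}.
$$

The vector $w^j_k=r_je^{2\pi\mathrm ik/m}$ is an eigenvector whose eigenvalue has real part $\rho\cos(2\pi/m)/(1+m\epsilon)>1$. By Pemantle's theorem and (3), it remains only to show that there is no other equilibrium.

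At any equilibrium put $X^i_k=\log x^i_k$ and $Y^i_k=\log(\epsilon+x^i_k)$. For some constants $c_i$,

$$
X^i_{k+1}/\mu_i=\sum_{j\ne i}Y^j_k+c_i .
$$

Multiply by $Y^i_{k+1}-Y^i_{k-1}$ and sum over $i$ and $k$. The right side vanishes, by symmetry in $i$ and $j$. Thus

$$
\sum_i\frac1{\mu_i}\sum_kX^i_k\,(Y^i_k-Y^i_{k-2})=0. \tag{15}
$$

Since $X$ is a strictly increasing function of $Y$, we can write $X=f'(Y)$ with $f$ strictly convex. Each term $X^i_k(Y^i_k-Y^i_{k-2})$ is at least $f(Y^i_k)-f(Y^i_{k-2})$, with equality only if $Y^i_k=Y^i_{k-2}$. These lower bounds sum to zero over $k$. So (15) forces $Y^i_k=Y^i_{k-2}$ for all $i$ and $k$. As $m$ is odd, every $x^i$ is uniform. ∎

With a common parameter, (14) reads $\mu\le1/(n-1)$. In particular, two players who follow Luce's rule, $\mu=1$, learn the equilibrium of every game with positive payoffs.

## 5. CONCLUSION

Three bounds on boundedly rational fictitious play have been established, each with a matching counterexample. For any number of players, the sensitivity condition (8) ensures almost sure convergence, and it cannot be extended past its boundary. With payoffs in a fixed interval, the rationality threshold for convergence is asymptotic to $\sqrt2/(c\sqrt n)$, which is $\sqrt2$ times the threshold for uniqueness. With the power rule and arbitrary positive payoffs, the exact condition is (14). The last two results together show that, for the power rule, a bound on payoff ratios is what separates the order $1/\sqrt n$ from the order $1/n$.

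These are worst case statements, and a particular game may admit much more rationality. For a given game, a contraction condition such as that of Wang (2026) may hold where (8) does not. We have not settled the case of equality in (8), nor found the exact value of $\mu^{\rm conv}_n$ for general finite $n$. Where several equilibria coexist, it would also be of interest to know the probability with which each is learned.
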